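# Proportional Content Caching for Device-to-Device Networks with a Common Range: Two Slots Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study content placement in device-to-device (D2D) networks in which every device stores at most $N$ whole files and covers a translate of one planar convex region, such as a disk of fixed radius. Let $N\ge2$, and let $p_1,\dots,p_M$ be caching probabilities with sum at most $N$. For arbitrary device locations, we construct a placement under which *every* user covered by $k$ devices finds at least $\lfloor p_mk/C\rfloor$ copies of *every* file $m$. The constant $C$ is absolute, though very large. The miss probability of a file is therefore exactly zero once the coverage number reaches a cutoff. For Poisson devices with disk coverage, this determines the attainable cutoffs $k_m$ up to a constant factor: $\sum_m1/k_m\le N$ is necessary, and $\sum_m1/k_m\le N/(2C)$ is sufficient when $N\ge2$. When $N=1$, a construction of Pach and Pálvölgyi implies that at most one file has a finite cutoff. As a geometric consequence, Pach's cover-decomposition conjecture, which is false for disks, holds for all planar convex bodies with a uniform linear bound once each translate may be used twice.

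## I. Introduction

A D2D caching network offloads a request when some device near the user holds the requested file. Since caches are small, neighboring devices should coordinate what they store. If each device stores file $m$ independently with probability $p_m$, a user covered by $k$ devices misses the file with probability $(1-p_m)^k$. Malak, Al-Shalash and Andrews [1] proposed spatially correlated placement to improve on this. They asked how small the miss probability can be made for a given file and coverage number.

Their question was posed for negatively dependent policies, and we consider it for all policies. We show that with at least two slots per device and a common coverage shape, the miss probability can be made zero as soon as $p_mk$ exceeds a constant. This holds for all files at once, under the exact cache constraint, and for every realization of the device locations.

### A. Related Work and Motivation

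The optimal independent policy was found in [2]. Hard-core placement [1] and its soft-core successors [3], [4] discourage nearby copies of a file, and they are evaluated by their average hit probability. Worst-case guarantees are available from coded storage [5], and from coloring caches in regular layouts [6]. For devices on a line, assigning a cutoff to each file is the pinwheel scheduling problem [7].

For a single file and disk coverage, quasi-uniform sampling [8], [9] gives a random set of holders that serves every $k$-covered user and contains each device with probability $O(1/k)$. Applying it to each file meets the cache constraint only on average.

With an exact constraint, one slot and a common cutoff, the problem becomes Pach's cover-decomposition problem, surveyed in [10]. A cutoff linear in the number of files is known for translates of a convex polygon, with a constant depending on the polygon [11]. The same is known for half-planes and pseudo-half-planes [12], [13]. For unit disks, Pach and Pálvölgyi [14] showed that no cutoff works even for two files.

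The closest earlier result is due to Damásdi and Pálvölgyi [15]. For every planar convex body, they three-color any finite point set so that no translate containing sufficiently many points is monochromatic. In caching terms, two slots suffice for a library of *three* files, with a cutoff that depends on the body. Their decomposition of the boundary into three arcs, combined with [13], also essentially gives a common linear cutoff with three slots.

We use three ideas from this literature. The reduction to grid cells goes back to Pach (see [15]). Lemma 2 adapts the shallow hitting sets of [12], [13]. The observation that any two points are comparable in one of three directions, used in Lemma 4, is central to [15].

### B. Contributions and a High Level Summary

We treat the placement phase under the Boolean coverage model. Fading, interference and unequal ranges are not considered.

**Proportional placement with two slots.** For $N\ge2$, Theorem 1 gives each user a constant fraction of its fair share $p_mk$ of copies of each file, rounded down. One placement serves all coverage numbers and popularity levels. The constant does not depend on the library, the locations or the convex coverage shape.

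**Attainable cutoffs.** In the Poisson model with disk coverage, Proposition 1 and Theorem 2 determine the attainable cutoffs up to a constant factor for every $N\ge2$. They also show that one slot is not enough, and that a file with a positive exclusion radius has no finite cutoff.

**Decomposition of coverings.** Corollary 1 extracts $M$ coverings from any locally finite $O(M)$-fold covering by translates of a planar convex body, using each translate at most twice. Its case $M=3$ gives the theorem of [15] with a threshold independent of the body.

Our proof gives $C<10^{28}$, so the two-slot result is structural rather than practical. For disks and three slots, Proposition 3 gives a cutoff condition with the constant 192.

## II. System Model and Problem Formulation

The devices form a locally finite set $\Phi\subset\mathbb R^2$. The coverage shape $K\subset\mathbb R^2$ is a convex body, that is, a compact convex set with nonempty interior. A user at $y$ is covered by the devices in
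$$\Phi(y)=\{x\in\Phi:\ y\in x+K\},$$
and its *coverage number* is $k(y)=|\Phi(y)|$. There are $M$ files. An *$N$-slot placement* consists of holder sets $S_1,\dots,S_M\subset\Phi$ such that each device belongs to at most $N$ of them.

### A. Cache Miss Probability

In the *Poisson model* of [1], $\Phi$ is a Poisson point process of intensity $\lambda>0$ and $K$ is a closed disk, whose radius we normalize to one. A *policy* is a random $N$-slot placement for which $(\Phi,S_1,\dots,S_M)$ is jointly stationary. It may use all device locations and any additional randomness. The miss probability is
$$P_{\rm Miss}(m,k)=\mathbb P\big(S_m\cap\Phi(0)=\emptyset\ \big|\ k(0)=k\big).$$

### B. Cutoffs

**Definition 1.** A policy has *cutoff* $k_m\in\{1,2,\dots,\infty\}$ for file $m$ if $P_{\rm Miss}(m,k)=0$ for all integers $k\ge k_m$. A vector $(k_1,\dots,k_M)$ is *attainable* if one policy has all of these cutoffs.

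## III. Limits of Content Placement Design

Independent placement with $p_m<1$ has no finite cutoff. The next proposition gives limits that apply to every policy.

**Proposition 1. Necessary conditions.** *In the Poisson model:*

1. *If the holders of file $m$ are almost surely at mutual distances at least $r$, for some fixed $r>0$, then file $m$ has no finite cutoff.*
2. *Every attainable vector satisfies $\sum_m1/k_m\le N$.*
3. *If $N=1$, at most one file has a finite cutoff.*

*Proof.* See Appendix A. Part 3 is a consequence of [14]. ∎

Part 1 shows that a cutoff requires copies to be spaced by the number of devices between them, rather than by a fixed distance. The next section constructs such a placement.

## IV. Proportional Content Placement Design

**Theorem 1. Proportional placement.** *There is an absolute constant $C<10^{28}$ with the following property. Let $K$ be a planar convex body, let $\Phi$ be locally finite, and let $N\ge2$. Let $p_1,\dots,p_M\in[0,1]$ satisfy $\sum_mp_m\le N$. Then there is an $N$-slot placement such that*
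$$|S_m\cap\Phi(y)|\ \ge\ \Big\lfloor\frac{p_m\,k(y)}{C}\Big\rfloor\qquad\text{for all }y\in\mathbb R^2\text{ and all }m.\tag{1}$$
*The placement is computed separately in the cells of a grid that depends only on $K$. In each cell, at most a fraction $p_m$ of the devices store file $m$.*

*Proof.* See Appendix G. The construction is described below. ∎

Unused slots can be filled by any other rule without affecting (1).

### A. Ordering the Devices of a Cell

We first replace the geometry of a cell by a circular sequence of linear orders.

**Definition 2. Sweep.** Let $P$ be a finite set. A *sweep* of $P$ consists of a finite, cyclically ordered set $\Theta$ of *directions*, a partition of $\Theta$ into nonempty arcs called *sectors*, and a linear order $\prec_\theta$ of $P$ for each $\theta\in\Theta$. A *step* joins two consecutive directions. A pair of points *swaps* at a step if its relative order changes there. We require:

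- **(S1)** Each pair swaps at no more than two steps.
- **(S2)** Each pair swaps at no more than one step inside any given sector.

A *view* of a sector is an initial segment of $\prec_\theta$ for some $\theta$ in that sector. For $Y\subset P$, we write $Y[\theta,b]$ for the first $b$ points of $Y$ under $\prec_\theta$, or all of $Y$ if $|Y|<b$. Directions within a sector are compared in their order along the arc.

**Lemma 1. Reduction to cells.** *For every $K$ there is a grid with two properties. Each set $\Phi(y)$ meets at most $1089$ cells. The devices $P$ of any cell admit a sweep with eight sectors in which every set $\Phi(y)\cap P$ is a view.*

*Proof.* See Appendix B. ∎

### B. Placement for One Sector

**Lemma 2. Sparse hitting set.** *Fix a sector $T$, a set $Y\subset P$ and an integer $b\ge1$. Put $Z=\bigcup_{\theta\in T}Y[\theta,b]$. There is a set $H\subset Z$ with $|H|\le2|Z|/b$ that meets every view of $T$ containing at least $b$ points of $Y$. Moreover, every view $V$ of $T$ satisfies*
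$$|V\cap H|\le2+2|V\cap Z|/b.$$

*Proof.* See Appendix C. ∎

A very large view may contain only one point of $H$. The next lemma gives a sample that represents views of all sizes proportionally.

**Lemma 3. Proportional sample.** *Fix a sector $T$, a set $Y\subset P$ and an integer $b\ge1$. There is a set $S\subset Y$ with $|S|\le3|Y|/b$ such that every view $V$ of $T$ satisfies*
$$\frac{|V\cap Y|-b}{17b}\ \le\ |V\cap S|\ \le\ \frac{7|V\cap Y|}{b}+5.\tag{2}$$

*Proof.* See Appendix D. ∎

We call $S$ a *$b$-sample of $Y$ for $T$*. The lower bound in (2) serves the current file, and the upper bound leaves room for later files.

### C. Interaction Between Sectors

From now on, consider a sweep with eight sectors. The *depth* $d_i(v)$ of $v$ in sector $i$ is the size of the smallest view of that sector containing $v$. Sort the sectors by increasing $d_i(v)$, breaking ties arbitrarily. Let $a_1(v),a_2(v)$ be the first two sectors, and let
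$$\delta_1(v)\le\delta_2(v)\le\delta_3(v)$$
be the three smallest depths.

**Lemma 4. Three sectors.** *For every $x>0$, at most $336x$ points have $\delta_3(v)\le x$.*

**Lemma 5. Two sectors.** *Suppose every point of $Q\subset P$ has depth at most $x$ in each of two distinct sectors $j,j'$. For every view $V$ of a third sector, there is a view $V'$ of sector $j'$ with*
$$|V'\cap Q|=|V\cap Q|,\qquad |(V\cap Q)\setminus V'|\le4x.$$

*Proofs.* See Appendix E. ∎

These lemmas explain why two slots suffice. Each device devotes one slot to its shallowest sector and may offer the other to its second sector. Lemma 5 shows that the second use leaves many free slots in the views of the remaining sectors. Lemma 4 places those free slots in a set not much larger than the view, where they are easy to allocate.

### D. The Two-Slot Algorithm

The input is a list of powers of two $b_1\le\dots\le b_M$ with
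$$\sigma:=\sum_m1/b_m\le10^{-4}.$$
Set
$$\gamma=2^{14},\qquad\varepsilon=\frac1{8064\gamma},\qquad C_1=\frac{1536}{\varepsilon^2}.$$
Call $v$ *two-sided* if $\delta_3(v)>\gamma\delta_2(v)$. Let $Q_{jj'}$ be the set of two-sided points with $a_1(v)=j$ and $a_2(v)=j'$. For a power of two $b$, partition each $Q_{jj'}$ into *$b$-classes*:

- the points with $\delta_2(v)\le b$, which form a class of *scale* $b$;
- for each $x=2b,4b,\dots$, the points with $x/2<\delta_2(v)\le x$, which form a class of scale $x$.

**Stage 1.** Process the files in the order $m=1,\dots,M$. For each sector $i$, take the points with $a_1(v)=i$ whose first slot is empty. Choose a $b_m$-sample of them for sector $i$, and put file $m$ in the first slot of each sampled point.

**Stage 2.** Process the files in the same order. For each $b_m$-class of each $Q_{jj'}$, take its points that have an empty second slot and satisfy $\delta_3(v)>\gamma b_m$. Choose a $b_m$-sample of them for sector $j'$, and put file $m$ in the second slot of each sampled point.

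**Stage 3.** List the points whose second slot is still empty in increasing order of $\delta_3$. Let $F_s$ consist of those in positions $2^s,\dots,2^{s+1}-1$. For each nonempty $F_s$, repeat the following operation $\lfloor\varepsilon^22^s/64\rfloor$ times. Apply Lemma 2 in all eight sectors to the remaining points of $F_s$, with $b=\lceil\varepsilon2^s/2\rceil$. Call the union of the eight hitting sets a *net*, and remove it.

Assign $\lfloor\varepsilon^22^s/(64b_m)\rfloor$ of these nets to file $m$, and put the file in their second slots. There are enough nets because $\sigma\le1$.

**Proposition 2. Guarantee in a cell.** *The algorithm produces a two-slot placement with $|S_m|\le7|P|/b_m$. Every view with $k$ points contains at least $\lfloor k/(C_1b_m)\rfloor$ holders of each file $m$.*

*Proof.* See Appendix F. ∎

### E. Cutoffs in the Poisson Model

**Theorem 2. Attainable cutoffs.** *Consider the Poisson model with $N\ge2$ and any intensity, and let $C$ be the constant of Theorem 1.*

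1. *If $p_m\in(0,1]$ and $\sum_mp_m\le N$, there is a policy with cutoffs $\lceil C/p_m\rceil$ under which the typical device stores file $m$ with probability at most $p_m$.*
2. *Every vector with $\sum_m1/k_m\le N/(2C)$ is attainable.*

*Proof.* See Appendix H. ∎

By Proposition 1, part 2 is optimal up to the factor $2C$, and the assumption $N\ge2$ cannot be dropped. A third slot allows a much smaller constant.

**Proposition 3. Three slots and disk coverage.** *Let $K$ be a disk and let $\Phi$ be locally finite. If positive integers $k_m$ satisfy $\sum_m1/k_m\le1/192$, there is a three-slot placement in which every user with $k(y)\ge k_m$ finds file $m$.*

*Proof.* See Appendix I. ∎

## V. Comparison of Different Content Placement Models

**Uncoded and coded storage.** Suppose each device stores a coded fraction $p_m$ of file $m$ under an ideal maximum distance separable code. Then any $\lceil1/p_m\rceil$ devices recover the file. For $N\ge2$, Theorem 1 matches this cutoff up to a constant factor, using whole files and a single transmitter per request.

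| Placement in the Poisson model | Cutoff of file $m$ |
|---|---|
| Independent, $p_m<1$ | $\infty$ |
| Hard-core, positive exclusion radius | $\infty$ |
| Any policy with $N=1$ | $\infty$ for all but at most one file |
| Proportional, $N\ge2$ | $\lceil C/p_m\rceil$ |
| Ideal coded storage | $\lceil1/p_m\rceil$ |

**Example 1. Serving the most popular files.** Index the files by decreasing popularity, and let $h_M=\sum_{m\le M}1/m$. Take $N=2$ and $p_m=1/(mh_M)$. Then, simultaneously for all $k$, every user with $k$ neighbors finds all files $m\le k/(Ch_M)$.

The factor $h_M$ is unavoidable in the Poisson model. A guarantee of all files $m\le ak$, with $0<a\le1$, gives cutoffs $\lceil m/a\rceil\le2m/a$. Proposition 1 then forces $a\le4/h_M$.

**Coverings.** Taking $N=2$ and $p_m=2/M$ in Theorem 1 gives a purely geometric statement.

**Corollary 1.** *Let $M\ge2$. Every locally finite family of distinct translates of a planar convex body has $M$ subfamilies with two properties. Each translate belongs to at most two of them. Each subfamily covers every point that the original family covers at least $CM/2$ times.*

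By [14], "two" cannot be replaced by "one". For $M=3$, color each point of $\Phi$ by a file that it does not hold. A translate of $-K$ with at least $3C/2$ points contains a holder of each file, so it is not monochromatic. This is the main theorem of [15] with an absolute threshold.

## VI. Conclusions

When all devices share one convex coverage shape, coordinated placement can replace a probabilistic hit guarantee by a deterministic one.

**The second slot matters.** With disk coverage and one slot, no amount of coordination gives finite cutoffs to two files. With two slots, every library has cutoffs of optimal order.

**Spacing should follow device counts.** A positive exclusion radius rules out a finite cutoff in the Poisson model. The proposed placement uses only the order in which the devices of a cell come into range.

The best constant in Theorem 1 is not determined here. Some restriction on the ranges is necessary: if users may choose arbitrary radii, the four-chromatic construction of [16] shows that two slots fail already for three files.

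## Appendix

### A. Proof of Proposition 1

We first transfer finite configurations to the Poisson model. Take finitely many devices and users, with no device at distance exactly one from a user. Choose a ball containing all the devices and the users' disks in its interior. With positive probability, the restriction of $\Phi$ to this ball consists of one point near each device, so near that all covering sets are preserved.

By stationarity, each of these users has probability zero of violating a cutoff of the policy. Hence some arbitrarily small perturbation of the configuration carries a placement, produced by the policy, that respects all cutoffs at all these users.

For parts 1 and 2, put $n$ devices on a segment of length less than one. Every run of consecutive devices is cut out by a unit disk whose boundary avoids the devices. A finite cutoff $k_m$ therefore requires at least $\lfloor n/k_m\rfloor$ copies. Taking $n=2k_m$ and a segment shorter than $r/2$ proves part 1. The inequality $\sum_m\lfloor n/k_m\rfloor\le Nn$, with $n\to\infty$, proves part 2.

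For part 3 we use [14, Lemma 3.1]. For every $k$, it gives a finite point set and finitely many open unit disks, each containing exactly $k$ points, such that every two-coloring of the points makes one disk monochromatic. Shrink the disks slightly and rescale, so that no point lies on a boundary.

Suppose files 1 and 2 have finite cutoffs, and take $k=\max(k_1,k_2)$. Color the holders of file 1 red and all other devices blue. A blue disk misses file 1. Since $N=1$, a red disk misses file 2. Both are contradictions. ∎

### B. Proof of Lemma 1

By John's theorem [17], an affine map and a translation of $K$ allow us to assume $B(0,1)\subset K\subset B(0,2)$. Use half-open square cells of side $1/8$. The set $y-K$ lies in a square of side 4, so it meets at most $33^2=1089$ cells.

Fix a cell and move its center to the origin. Its devices satisfy $|x|<0.1$. Choose one user for each of the finitely many sets $\Phi(y)\cap P$. Replace $K$ by a strictly convex body $K'\subset B(0,2.1)$ that contains $K$ in its interior and is close enough to preserve the chosen users' covering sets. These sets are now stable under small movements of the users.

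*Two boundaries meet in at most two points, and two such points subtend more than $45^\circ$ at the origin.* Let $x\ne x'$ be devices, put $u=x'-x$, and let $\nu$ be a unit normal to $u$. Suppose $z$ lies on the boundaries of both $x+K'$ and $x'+K'$. By strict convexity, $z-x$ and $z-x'$ are the ends of a chord of $K'$ parallel to $u$, of length $|u|<0.2$. This chord determines $z$.

The length of the chord on the line $\langle\cdot,\nu\rangle=t$ is concave in $t$. It exceeds $0.2$ for $|t|\le0.99$, because $K'$ contains the unit disk. It therefore equals $|u|$ at most once for $t>0.99$ and at most once for $t<-0.99$.

The corresponding points satisfy $\langle z,\nu\rangle>0.89$ and $\langle z,\nu\rangle<-0.89$, respectively, and $|z|<2.2$. Since $0.89/2.2>\sin22.5^\circ$, the claim follows.

The origin is interior to every $x+K'$. Let $\rho_x(\theta)$ be the distance from the origin to its boundary in direction $\theta$. By the claim, ties between these functions occur in finitely many directions. Move the chosen users off those directions and off the origin.

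Divide the circle into eight half-open arcs of $45^\circ$. Let $\Theta$ contain the users' directions and one tie-free direction from each arc. Order $P$ by decreasing $\rho_x(\theta)$. A user at distance $r$ in direction $\theta$ is covered by $\{x:\rho_x(\theta)\ge r\}$, which is a view. By continuity, each swap gives a common boundary point between the two directions of its step. The claim therefore gives (S1) and (S2). ∎

### C. Proof of Lemma 2

If $|Y|<b$, take $H=\emptyset$. Otherwise, call a point a *leader* if it is first in $Y$ for some direction of $T$. The leaders meet every $Y[\theta,b]$. Let $H$ be a minimal set of leaders with this property. Then $H\subset Z$, and $H$ meets every view containing at least $b$ points of $Y$.

Write $H=\{v_1,\dots,v_h\}$, where $v_i$ leads at $\tau_i$ and $\tau_1<\dots<\tau_h$. By minimality, there are directions $\theta_i$ for which $W_i=Y[\theta_i,b]$ satisfies $W_i\cap H=\{v_i\}$. For $i<j$, the point $v_i$ precedes $v_j$ at $\tau_i,\theta_i$ and follows it at $\tau_j,\theta_j$. By (S2),
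$$\max(\tau_i,\theta_i)<\min(\tau_j,\theta_j).$$

Let $i<j<l$. A point of $W_i\cap W_l$ would precede $v_j$ at $\theta_i$ and $\theta_l$ but follow it at $\tau_j$, contradicting (S2). Thus each point belongs to at most two of the sets $W_i$, and $hb\le2|Z|$.

Now suppose a view $V$ contains $v_i$ and $v_l$, and let $w\in W_j$. The point $w$ follows $v_i$ at $\tau_i$ and precedes it at $\theta_j$. Hence it precedes $v_i$ at all $\theta\ge\theta_j$. Symmetrically, it precedes $v_l$ at all $\theta\le\theta_j$. It follows that $W_j\subset V$.

This applies to all but the first and last members of $V\cap H$, so $(|V\cap H|-2)b\le2|V\cap Z|$. ∎

### D. Proof of Lemma 3

Partition $Y$ into layers by setting
$$Y_1=Y,\qquad Z_t=\bigcup_{\theta\in T}Y_t[\theta,b],\qquad Y_{t+1}=Y_t\setminus Z_t.$$
Let $H_t\subset Z_t$ be the set given by Lemma 2 for $Y_t$.

*Representatives of a layer.* Fix $Z=Z_t$, and note that $Z[\theta,b]=Y_t[\theta,b]$. For each $v\in Z$, choose $\theta(v)\in T$ with $v\in Z[\theta(v),b]$. List $Z$ by increasing $\theta(v)$. Cut the list into consecutive blocks of $5b$ points, ignoring an incomplete final block.

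In a block with first and last directions $\alpha\le\beta$, choose a *representative* $v\notin Z[\alpha,2b]\cup Z[\beta,2b]$. It satisfies
$$v\in Z[\theta,b]\quad\Longrightarrow\quad\alpha<\theta<\beta.\tag{3}$$
Indeed, suppose $v\in Z[\theta,b]$ with $\theta\le\alpha\le\theta(v)$. By (S2), every predecessor of $v$ at $\alpha$ also precedes it at $\theta$ or at $\theta(v)$. Then $v$ has at most $2b-2$ predecessors in $Z$ at $\alpha$, contrary to its choice. The case $\theta\ge\beta$ is symmetric.

Let $V$ be a view in direction $\varphi\in T$. Put $n=|V\cap Z|$, and let $r$ be the number of representatives in $V$. We show that
$$|\,5br-n\,|\le12b.\tag{4}$$

*Lower bound on $r$.* Consider a block with at least $b$ points of $V$ before it in the list and at least $b$ after it. Suppose its representative $v$ is not in $V$. By symmetry, assume $\varphi\ge\theta(v)$.

The point $v$ has fewer than $b$ predecessors in $Z$ at $\theta(v)$. Hence some $u\in V$ listed before the block follows $v$ at $\theta(v)$. But $u$ precedes $v$ at $\varphi$. By (S2), $v$ precedes $u$ at $\theta(u)\le\alpha$. Thus $v\in Z[\theta(u),b]$, contradicting (3).

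So every such block has its representative in $V$. If $n>12b$, there is a stretch of the list of length at least $n-2b$ with $b$ points of $V$ on each side. It contains at least $(n-12b)/(5b)$ complete blocks. Hence $5br\ge n-12b$.

*Upper bound on $r$.* Assume $r\ge3$, and let $u,u'$ be the first and last representatives in $V$. The blocks strictly between theirs contain at least $5b(r-2)$ points. Let $w$ be one of these points with $w\notin V$.

Suppose $\theta(w)\le\varphi$. By (3), $u\notin Z[\theta(w),b]$, so $w$ precedes $u$ at $\theta(w)$. Since $w$ follows $u$ at $\varphi$, (S2) shows that it precedes $u$ at $\theta(u)$. Fewer than $b$ points of $Z$ do so. The same argument with $u'$ handles $\theta(w)\ge\varphi$. Therefore $5b(r-2)\le n+2b$, which completes (4).

*Combining the layers.* Let $S^{(t)}$ consist of $H_t$ and the representatives of $Z_t$, and put $S=\bigcup_tS^{(t)}$. Then $|S|\le(2+\tfrac15)|Y|/b$. Write $n_t=|V\cap Z_t|$. Lemma 2 and (4) give
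$$|V\cap S^{(t)}|\le2.2\,n_t/b+4.4,\qquad n_t\le5b\,|V\cap S^{(t)}|+12b.$$

If $|V\cap Y_t|\ge b$, then $n_t\ge b$ and $V$ meets $H_t$. For such a layer,
$$\frac{n_t}{17b}\le|V\cap S^{(t)}|\le\frac{7n_t}{b}.$$
At the first $t$ with $|V\cap Y_t|<b$, we have $V\cap Y_t\subset Z_t$, so no later layer meets $V$. This layer has $n_t<b$ and contributes at most $7n_t/b+5$ sampled points. Summing over the layers proves (2). ∎

### E. Proofs of Lemmas 4 and 5

Both proofs use the same count. If $d_i(v)\le x$, then at most $x-1$ points precede $v$ throughout sector $i$. Hence, among $n$ points of depth at most $x$ in a sector, at most $n(x-1)$ pairs have no swap inside that sector.

For Lemma 4, fix three sectors, and suppose $n\ge1$ points have depth at most $x$ in all three. By (S1), each pair has no swap inside at least one of them. Thus $\binom n2\le3n(x-1)$, and $n\le6x$. There are $\binom83=56$ triples of sectors, which gives the bound $336x$.

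For Lemma 5, start at the direction of $V$. One of the two ways around the circle reaches an end $\alpha$ of sector $j'$ before entering sector $j$. This walk uses no step inside either sector. Let $V'$ be a view at $\alpha$ with $|V'\cap Q|=|V\cap Q|$.

The sets $(V\setminus V')\cap Q$ and $(V'\setminus V)\cap Q$ have the same size $d$. Each of the $d^2$ pairs between them swaps during the walk. By (S1), it has at most one further swap, so it has none inside one of the sectors $j,j'$. Counting on these $2d$ points gives $d^2\le2\cdot2d\cdot x$, and hence $d\le4x$. ∎

### F. Proof of Proposition 2

Each slot is filled at most once. By Lemma 3, each of Stages 1 and 2 places at most $3|P|/b_m$ copies of file $m$. By Lemma 2, a net in Stage 3 has at most $32/\varepsilon$ points. The nonempty sets $F_s$ satisfy $\sum_s2^s\le2|P|$, so Stage 3 places at most $|P|/b_m$ copies. This proves the bound on $|S_m|$.

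Let $V$ be a view of sector $i$ with $k$ points. We may assume $k\ge C_1b_m$, since otherwise there is nothing to prove. Note that $C_1>10^{19}$, and that every $v\in V$ has $d_i(v)\le k$. Partition $V$ into
$$V_1=\{v\in V:a_1(v)=i\},\qquad V_2=\{v\in V:v\text{ is two-sided and }a_2(v)=i\},$$
and the remainder $V_3$. One of these parts has at least $k/3$ points.

**Case 1: $|V_1|\ge k/3$.** By (2), an earlier file $l<m$ fills at most $7k/b_l+5\le12k/b_l$ first slots in $V_1$. When file $m$ is processed, at least $k/3-12\sigma k$ of these slots are empty. By (2), the number of copies that Stage 1 places in $V$ is at least
$$\frac{k/3-12\sigma k-b_m}{17b_m}\ge\frac{k}{102b_m}.$$

**Case 2: $|V_2|\ge k/3$.** Points of $V_2$ have $\delta_2\le k$ and belong to the seven sets $Q_{ji}$. For $l\le m$, the number of $b_l$-classes meeting $V_2$ is therefore at most
$$7\big(2+\log_2(k/b_l)\big)\le14k/b_l.$$
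Applying (2) in these classes shows that an earlier file $l$ fills at most $77k/b_l$ second slots in $V_2$. By Lemma 4, the condition $\delta_3>\gamma b_m$ excludes at most $336\gamma b_m$ further points.

Sum the lower bound in (2) over the $b_m$-classes meeting $V_2$. The number of copies that Stage 2 places in $V$ is at least
$$\frac{k/3-77\sigma k-336\gamma b_m-7\big(2+\log_2(k/b_m)\big)b_m}{17b_m}\ge\frac{k}{102b_m}.$$

**Case 3: $|V_3|\ge k/3$.** Every $v\in V_3$ satisfies
$$\delta_3(v)\le\gamma k.\tag{5}$$
Indeed, if $a_2(v)=i$, then $v$ is not two-sided, so $\delta_3(v)\le\gamma\delta_2(v)\le\gamma k$. Otherwise $i\notin\{a_1(v),a_2(v)\}$, and $\delta_3(v)\le d_i(v)\le k$.

*Stage 2 fills at most $k/6$ second slots in $V_3$.* Suppose it gives file $l$ to $v\in V_3$ in a class $Q\subset Q_{jj'}$. Since $v$ is two-sided, $i\notin\{j,j'\}$, and so $\delta_3(v)\le k$. It follows that
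$$b_l<k/\gamma,\qquad\delta_2(v)<k/\gamma.$$
In particular, $Q$ has scale less than $2k/\gamma$.

There are 42 ordered pairs $(j,j')$ avoiding $i$. For each pair and each scale $x$, at most two classes occur over all files, namely $\{\delta_2\le x\}$ and $\{x/2<\delta_2\le x\}$. For every such class $Q$ with $x<2k/\gamma$, fix a view $V'_Q$ of sector $j'$ by Lemma 5. Call the points of $(V\cap Q)\setminus V'_Q$ *exceptional*.

The relevant scales are powers of two with sum less than $4k/\gamma$. The total number of exceptional points is thus at most
$$42\cdot2\cdot4\cdot\frac{4k}{\gamma}=\frac{1344k}{\gamma}.$$

Fix a file $l$ with $b_l<k/\gamma$. A nonexceptional point of $V_3$ that receives this file in class $Q$ lies in $V'_Q$. By (2), the number of such points is at most
$$7|V'_Q\cap Q|/b_l+5=7|V\cap Q|/b_l+5.$$
The relevant $b_l$-classes are disjoint, and there are at most $42\cdot2k/b_l$ of them. File $l$ therefore occupies at most $427k/b_l$ nonexceptional points of $V_3$. Summing over files, Stage 2 fills at most
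$$1344k/\gamma+427\sigma k<k/6$$
second slots in $V_3$, as claimed.

*Stage 3 serves $V$.* At least $k/6$ points of $V_3$ appear in the list of Stage 3. By (5) and Lemma 4, they lie in its first $336\gamma k$ positions. The sets $F_s$ with $2^s<k/24$ contain fewer than $k/12$ points altogether. The other sets meeting these positions satisfy $\sum_s2^s\le672\gamma k$. Hence some $s$ satisfies
$$2^s\ge\frac k{24},\qquad|V\cap F_s|\ge\frac{k/12}{672\gamma k}\,2^s=\varepsilon2^s.$$

All the nets of $F_s$ together contain at most $(32/\varepsilon)(\varepsilon^22^s/64)=\varepsilon2^s/2$ points. Whenever a net is chosen, $V$ therefore contains at least $\lceil\varepsilon2^s/2\rceil$ remaining points of $F_s$. By Lemma 2, $V$ meets every net. The nets are disjoint, so the number of holders of file $m$ in $V$ is at least
$$\Big\lfloor\frac{\varepsilon^22^s}{64b_m}\Big\rfloor\ge\Big\lfloor\frac{k}{C_1b_m}\Big\rfloor.\qquad∎$$

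### G. Proof of Theorem 1

Discard the files with $p_m=0$. Distribute the others among $\lfloor N/2\rfloor$ groups, always adding the next file to a group of smallest total $p$-weight. Before each addition, that weight is at most $N/\lfloor N/2\rfloor\le3$. Every group therefore ends with weight at most 4.

Let $b_m$ be the smallest power of two that is at least $4\cdot10^4/p_m$. Within each group, $\sum_m1/b_m\le10^{-4}$. Give each group two slots, and apply Proposition 2 to it in every cell of Lemma 1. Since $b_m<8\cdot10^4/p_m$, the devices $P$ of each cell satisfy
$$|S_m\cap P|\le p_m|P|,\qquad|S_m\cap P\cap\Phi(y)|\ge\Big\lfloor\frac{p_m|P\cap\Phi(y)|}{8\cdot10^4\,C_1}\Big\rfloor\quad\text{for all }m,y.\tag{6}$$
For each user, some cell contains at least $k(y)/1089$ of its covering devices. Thus (1) holds with $C=1089\cdot8\cdot10^4\,C_1<10^{28}$. ∎

### H. Proof of Theorem 2

Shift the grid by an independent vector that is uniform in one cell. In each cell, label the devices lexicographically. Choose the first $N$-slot placement, in a fixed enumeration, that satisfies (6). One exists by Appendix G. For disk coverage, (6) is a semialgebraic condition on the device positions, so this choice is measurable.

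The resulting policy is stationary. The first inequality in (6) bounds the intensity of $S_m$ by $p_m\lambda$, and (1) gives the cutoffs. This proves part 1.

For part 2, let $h$ be the number of files with $k_m<C$, and store these files at every device. The assumption gives $h<N/2$, so the number of remaining slots satisfies $N-h>N/2$ and hence $N-h\ge2$. For the other files with finite $k_m$, put $p_m=C/k_m\le1$. These numbers sum to at most $N/2$, so part 1 applies to the remaining slots. ∎

### I. Proof of Proposition 3

Normalize the radius to one, and use half-open square cells of side $0.8$. Each $\Phi(y)$ meets at most 16 cells. Repeat the construction of Appendix B with $K'$ a slightly larger disk and with three sectors of $120^\circ$.

Two circles meet at most twice, which gives (S1). To check (S2), let two devices have midpoint $c$ and distance $2s$, with the cell center as origin. Then $|c|^2+s^2\le0.32$. Their circles meet at $c\pm h\nu$, where $|\nu|=1$ and $h^2\ge1-s^2>3|c|^2$. The angle subtended by these points has cosine
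$$\frac{|c|^2-h^2}{|c+h\nu|\,|c-h\nu|}\le\frac{|c|^2-h^2}{|c|^2+h^2}<-\frac12.$$
It therefore exceeds $120^\circ$, which gives (S2).

Give each sector its own slot. Put $\kappa_m=\lceil k_m/16\rceil$, so that $\sum_m1/\kappa_m\le1/12$. Process the files by increasing $\kappa_m$. Place file $m$ on the hitting set of Lemma 2, applied to the devices where this slot is empty, with $b=\lceil\kappa_m/2\rceil$.

In a view with exactly $\kappa_m$ points, an earlier file $l$ occupies at most $2+4\kappa_m/\kappa_l\le6\kappa_m/\kappa_l$ slots. At least $\lceil\kappa_m/2\rceil$ slots are therefore empty, and the view receives file $m$. The covering set of every user with $k(y)\ge k_m$ contains such a view in some cell. ∎
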